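# Deceptive Exploration at a Linear Rate: Multi-armed Bandits with a Noisy Observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an agent that is expected to run Thompson Sampling on public rewards while it tries to identify the best private arm. In every round, its arm distribution must stay within Kullback-Leibler (KL) divergence $\epsilon$ of an observer's forecast. Vurankaya et al. (2025) obtained a $\sqrt T$ rate of exploration when the observer sees the public rewards exactly. We show that this limit disappears under any amount of Gaussian observation noise. If the observer is left with variance $s^2>0$ about each reward, then for every $\epsilon>0$ the agent can pull all arms at a linear rate, almost surely and without ever exceeding its budget. Sustaining pull frequencies $w$ costs $\mathrm{Var}_w(\mu)/2s^2$ per round, where $\mathrm{Var}_w(\mu)$ is the $w$-weighted variance of the public means. The best possible error exponent is the classical maximin value of best arm identification, restricted to the frequencies whose cost is at most $\epsilon$. Above an explicit finite budget, deception costs nothing in the exponent.

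## 1 Introduction

An agent that is asked to learn on someone else's behalf can use its experiments for a purpose of its own. Whether monitoring prevents this depends on how much behavior the observer is willing to attribute to chance.

Vurankaya et al. (2025) posed this question for bandits whose arms have a public and a private reward. The observer expects Thompson Sampling on the public rewards, and the agent may deviate by KL divergence $\epsilon$ per round. They showed that repeatedly boosting a publicly suboptimal arm yields $\Theta(\sqrt T)$ pulls, so that the error probability for the private best arm decays as $e^{-\Theta(\sqrt T)}$. Their observer sees every input of the reference algorithm exactly. In a remark, they also proposed an observer who receives its own reward samples, and suggested that such an observer would see even UCB as similar to Thompson Sampling.

We study imperfect observers of this kind, keeping Thompson Sampling as the reference and keeping the stepwise constraint. The answer changes in order of magnitude. An exact observer must explain each pull of a bad arm by a new unlikely posterior sample, so the price of a pull grows with the number of earlier pulls. A noisy observer has a cheaper explanation: the agent's empirical means happen to be tied. Maintaining a tie has a constant price per round, and near a tie Thompson Sampling can produce any pull probabilities.

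We show that the price of frequencies $w$ is $\kappa(w)=\mathrm{Var}_w(\mu)/2s^2$, and we prove both a converse for all agents and a matching construction. The error probability then decays as $e^{-\Theta(T)}$, with an explicit optimal exponent. The main difficulty is that the budget applies to each round separately. We must control the observer's Bayesian forecast along histories that are exponentially unlikely under the observer's own model.

**Related Work.** The closest work is Vurankaya et al. (2025), from which we take the problem, the stepwise constraint, and the idea of giving the observer separate samples. The unconstrained maximin problem is studied by Garivier and Kaufmann (2016) and Russo (2020). Chang and Bloch (2022) study covert identification when the actions are hidden.

Bai et al. (2017) measure the stealth of attacks on linear systems by a KL rate, and Karabag et al. (2023) exploit partial observability for deception in Markov decision processes. Gossner (2011) uses the chain rule for KL divergence to bound an observer's total forecast error. Bounds of this type control a sum over rounds, and do not give a stepwise guarantee.

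Fan and Glynn (2021) show that atypical rewards are the most likely cause of large regret, and our tie explanation is in the same spirit. Kalvit and Zeevi (2021) and Han (2026) analyze Thompson Sampling when the true means are tied. Guo et al. (2022) and Petriconi et al. (2026) infer rewards or beliefs from the actions of an honest learner. In our setting the means differ, the learner deviates, and the tie exists only in the observer's posterior.

## 2 Preliminaries

**Notation.** We write $\mathcal S_K$ for the probability simplex, $e_a$ for its vertices, $d_{KL}$ for KL divergence, and $\Phi$ for the standard normal distribution function. A vector is *positive* if all its entries are. For $w\in\mathcal S_K$, let $\mathrm{Var}_w(\mu)=\sum_a w_a(\mu_a-\langle w,\mu\rangle)^2$.

### 2.1 Multi-armed Bandits

There are $K\ge2$ arms. Pulling $A_t$ gives a public reward $X_t\sim\mathcal N(\mu_{A_t},1)$ and an independent private reward with law $\mathcal N(\mu^{\rm priv}_{A_t},1)$. Other variances follow by scaling. Arm $1$ is the unique best public arm and $a^*$ is the unique best private arm. The private gaps are $d_a=\mu^{\rm priv}_{a^*}-\mu^{\rm priv}_a$.

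The first $K$ rounds pull each arm once. After $t$ rounds, arm $a$ has $N_{a,t}$ pulls and empirical public mean $x_{a,t}$.

### 2.2 Thompson Sampling

With the flat prior, Thompson Sampling draws independent standard normals $G_a$ and pulls the maximizer of $x_a+G_a/\sqrt{N_a}$. We denote its arm distribution by $\pi(x,N)$. This distribution is positive, and it is unchanged when a constant is added to all entries of $x$.

### 2.3 Best Arm Identification

Let $\delta_t$ be the probability that $a^*$ is not optimal under the flat-prior posterior for the private means. Define

$$\Gamma(w)=\min_{a\ne a^*}\frac{w_aw_{a^*}d_a^2}{2(w_a+w_{a^*})},$$

with $\Gamma(w)=0$ if $w$ is not positive. For every agent,

$$-\log\delta_t=t\,\Gamma(N_t/t)+o(t)\quad\text{a.s.}\tag{1}$$

Indeed, $\delta_t$ lies between the maximum and the sum of the posterior probabilities that an arm $a$ beats $a^*$. If both counts diverge, the strong law and the Gaussian tail estimate give the exponent of this probability. Otherwise it stays bounded away from zero.

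We call $\mathcal E=\liminf_t -t^{-1}\log\delta_t$ the *error exponent*.

## 3 Problem Statement

Fix a noise level $s\in(0,1]$ and write

$$X_t=\mu_{A_t}+\zeta_t+s\,\xi_t,\qquad \zeta_t\sim\mathcal N(0,1-s^2),\quad \xi_t\sim\mathcal N(0,1),$$

with all noises independent. The observer knows $\mu$ and sees $A_t$ and $\zeta_t$, but not $\xi_t$. Equivalently, it sees a $\mathcal N(\mu_{A_t},1)$ sample that is jointly Gaussian with $X_t$, with correlation $\sqrt{1-s^2}$. The case $s=1$ gives the independent samples in the remark of Vurankaya et al. (2025), and $s=0$ would give their main model.

Let $\mathbb P$ be the law under Thompson Sampling. The observer's forecast is

$$p_t(a)=\mathbb P(A_t=a\mid A_1,\zeta_1,\dots,A_{t-1},\zeta_{t-1}).$$

The agent sees both rewards and the observer's signal, and draws $A_t$ from a distribution $q_t$ of its choice. It is *$\epsilon$-plausible* if $d_{KL}(q_t,p_t)\le\epsilon$ in every round. It is *eventually $\epsilon$-plausible* if, almost surely, this holds in all but finitely many rounds.

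**Problem.** Given $\epsilon>0$, find the pull frequencies and the error exponents that such agents can achieve without knowing the private means.

For $s=0$, both kinds of agent have $\mathcal E=0$. If all arms are pulled infinitely often, then $p_t\to e_1$, and the budget forces $q_t\to e_1$.

**Remark:** *For $s>0$ the observer needs a model of the hidden rewards, and we give it the true one. The agent also knows $\mu$, so that it can compute the forecast. By the chain rule, the observable transcript of an $\epsilon$-plausible agent is within KL divergence $\epsilon t$ of an honest transcript. This bound limits every test of honesty, including tests that do not use $\mu$.*

## 4 Characterizing the Achievable Pull Frequencies

We first explain the price informally. Suppose that the arms are pulled with frequencies $w$. For the empirical means to be tied at a level $m$, the hidden noise of arm $a$ must average $(m-\mu_a)/s$. This costs $\sum_a w_a(\mu_a-m)^2/2s^2$ in log-likelihood per round. The cheapest level is $m=\langle w,\mu\rangle$, which gives

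$$\kappa(w)=\frac{\mathrm{Var}_w(\mu)}{2s^2}.$$

Let $\mathcal W=\{w\in\mathcal S_K:\kappa(w)<\epsilon\}$. This set contains every vertex and need not be connected. Honest play leads to $e_1$, and we denote the connected component of $e_1$ by $\mathcal W_1$.

The agent cannot jump to its target, since an observer who has seen honest play assigns almost no probability to other arms. It therefore changes its behavior slowly.

**Definition 1.** A *route* to $w$ is a piecewise linear path $\varphi:[0,1]\to\mathcal S_K$ from $e_1$ to $w$ that is positive on $(0,1]$. A time $T\ge2^k$ is *$k$-calm* if every arm has at least $k$ pulls, $T-N_{1,T}\le\log^3T$, and the last $\lceil\sqrt T\rceil$ pulls were of arm $1$. A *ramp* from time $T$ with speed $\alpha\in(0,1]$ draws $A_t$, for $t>T$, from

$$u_t=\varphi(\lambda_t),\qquad \lambda_t=\min\{1,\;T^{-0.9}(t/T)^\alpha\}.$$

The next lemma is our main technical result. It shows that $\kappa$ bounds the cost of each individual round.

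**Lemma 1.** *Fix finitely many routes and $\varrho>0$, and let $\alpha$ be small enough. Suppose that an agent starts successive ramps along these routes, the $k$-th at a $k$-calm time. Almost surely, all but finitely many ramps satisfy*

$$d_{KL}(u_t,p_t)\le\kappa(u_t)+\varrho$$

*for every $t>T$ such that the ramp was followed through round $t-1$.*

Together with a converse, this determines the sustainable frequencies. All proofs are in the appendix.

**Theorem 1.** *Let $s\in(0,1]$ and $\epsilon>0$.*

*(a) For every eventually $\epsilon$-plausible agent, almost surely on the event $\liminf_t\min_aN_{a,t}/t>0$,*

$$\liminf_{t\to\infty}\kappa(N_t/t)\le\epsilon .$$

*(b) For every positive $w\in\mathcal W$, some eventually $\epsilon$-plausible agent has $N_t/t\to w$ almost surely. If $w\in\mathcal W_1$, the agent can be chosen $\epsilon$-plausible.*

The set $\mathcal W_1$ always contains positive vectors. Hence every arm can be pulled at a linear rate, however small $s$ and $\epsilon$ are.

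## 5 How to Deceive a Noisy Observer

Equation (1) and Theorem 1 lead to the constrained maximin values

$$\Gamma^*=\max\{\Gamma(w):w\in\mathcal S_K,\ \mathrm{Var}_w(\mu)\le2\epsilon s^2\},\qquad \Gamma_1=\sup_{w\in\mathcal W_1}\Gamma(w).\tag{2}$$

They satisfy $0<\Gamma_1\le\Gamma^*$.

The agent must learn which target is best. Algorithm 1 chooses from a finite set $\mathcal G$ of positive targets. It uses the estimate $\hat\Gamma_t$ obtained by substituting the private empirical means into $\Gamma$. If a ramp becomes too costly or its target looks poor, the agent follows the forecast until it can try again.

---

**Algorithm 1: Deceptive Exploration by Slow Ramps**

**Require:** targets $\mathcal G$ with a route to each, margin $\varrho$, speed $\alpha$, tolerance $\eta$.

For $k=1,2,\dots$:

1. **(Wait)** Draw arms from $p_t$ until a $k$-calm time $T$.
2. **(Target)** Choose $w\in\arg\max_{\mathcal G}\hat\Gamma_T$.
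3. **(Ramp)** For $t=T+1,T+2,\dots$, compute $u_t$ on the route to $w$.
   - If $d_{KL}(u_t,p_t)>\kappa(u_t)+\varrho$, or if $\hat\Gamma_{t-1}(w)<(1-\eta/2)\max_{\mathcal G}\hat\Gamma_{t-1}$, abandon the ramp before pulling and go to the next $k$.
   - Otherwise draw $A_t\sim u_t$.

---

If $\kappa+\varrho\le\epsilon$ along all routes, the algorithm is $\epsilon$-plausible by construction. Lemma 1 is used to show that it abandons only finitely many ramps.

**Theorem 2.** *Let $s\in(0,1]$, $\epsilon>0$ and $\eta\in(0,1)$.*

*(a) Every eventually $\epsilon$-plausible agent has $\mathcal E\le\Gamma^*$ almost surely.*

*(b) Some eventually $\epsilon$-plausible agent has $\mathcal E\ge(1-\eta)\Gamma^*$ almost surely. Some $\epsilon$-plausible agent achieves this with positive probability.*

*(c) Some $\epsilon$-plausible agent has $\mathcal E\ge(1-\eta)\Gamma_1$ almost surely.*

*(d) We have $\Gamma_1=\Gamma^*$ if $K=2$, or if all gaps between consecutive sorted public means are less than $s\sqrt{8\epsilon}$. If $\max_a\mu_a-\min_a\mu_a<s\sqrt{8\epsilon}$, both equal the unconstrained optimum $\max_{\mathcal S_K}\Gamma$.*

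*The agents in (b) and (c) do not depend on the private means.*

## 6 Examples

**Two Arms.** Let the public and private gaps be $\Delta$ and $d$. Then $\kappa(w)=w_1w_2\Delta^2/2s^2$ and $\Gamma(w)=w_1w_2d^2/2$, so

$$\Gamma_1=\Gamma^*=d^2\min\left\{\frac18,\ \frac{\epsilon s^2}{\Delta^2}\right\}.$$

For small budgets, $-\log\delta_T$ can therefore be about $d^2\epsilon s^2T/\Delta^2$. With an exact observer, the pull count in Theorem 1 of Vurankaya et al. (2025) gives $d^2\sqrt{\epsilon T}/\Delta$.

**Impact of the Noise Level.** Their experiments use $\mu=(0.6,0.3,0,0.2)$ and $\epsilon=0.1$. Here $\Gamma_1=\Gamma^*$ once $s^2>0.1125$. Once $s^2>0.45$, the agent can approach the unconstrained exponent for all private means.

## 7 Conclusion

We showed that the square-root rate of deceptive exploration depends on exact observation of the rewards. With noise, exploration is linear, and its limit is set by the variance of the public means under the pull frequencies.

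When $K\ge3$ and $\mathcal W$ is disconnected, we have not determined the best exponent that an $\epsilon$-plausible agent can guarantee almost surely. It lies between $\Gamma_1$ and $\Gamma^*$. We also leave open the stepwise problem for UCB, and for forecasts formed from a prior on $\mu$.

# Supplementary Materials

## A Proofs of Technical Results

We generate the noises in advance, as one independent sequence for each arm.

### A.1 Proof of Lemma 1

Let the $k$-th ramp start at $T$ and be followed through round $t\ge T$. Put

$$u=u_{t+1},\qquad L=\log t,\qquad n=t-N_{1,t},\qquad m=\langle N_t,\mu\rangle/t .$$

Arms other than $1$ are called *minor*. Constants $c,C>0$ may depend on the model, the routes and the sample path, but not on $k$ or $t$. The symbol $\asymp$ hides such constants, and $\tilde O$ also hides powers of $L$. Limits are taken as $k\to\infty$, uniformly in $t\ge T$.

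**Regularity of the observed history.** Almost surely, the following hold for all large $k$.

- **(R1)** The sum of $\zeta$ over any $j$ consecutive pulls of one arm up to time $t$ is at most $L\sqrt j$ in absolute value. Also, $|\zeta|\le C\sqrt j$ at the $j$-th pull of each arm.
- **(R2)** In any interval $I\subset(T,t]$, the number of pulls of arm $a$ is within $L^2(1+\sqrt U)$ of $U=\sum_{r\in I}u_r(a)$.
- **(R3)** If $t\le4T$, the last $\lceil\sqrt T\rceil$ rounds contain at most one minor pull.

Each follows from the Borel–Cantelli lemma. For (R1), use Gaussian tails. For (R2), use Freedman's (1975) inequality: a martingale with increments bounded by one exceeds $z$, with predictable variance at most $v$, with probability at most $e^{-z^2/(2(v+z))}$. Apply it to the sums of $\mathbb 1\{A_r=a\}-q_r(a)$, with a union bound over intervals and dyadic $v$. By calmness, a failure of (R3) needs two nearby minor pulls during the ramp. Its conditional probability is at most $CT\cdot\sqrt T\cdot T^{-1.8}\le C2^{-0.3k}$.

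We will deduce from these properties that

$$d_{KL}(u,p_{t+1})\le\sum_a\frac{u_a(\mu_a-m)^2}{2s^2}+o(1).\tag{3}$$

This implies the lemma. The sum equals $\kappa(u)+(\langle u,\mu\rangle-m)^2/2s^2$. Setting $\lambda_r=T^{-0.9}$ for $r\le T$, we have $0\le\lambda_t-\lambda_r\le\alpha\log(t/r)$. Averaging over $r\le t$, and using (R2) and calmness, gives $|N_t/t-u|\le\mathrm{Lip}(\varphi)\alpha+o(1)$. A small deterministic $\alpha$ therefore suffices.

**The observer's posterior.** Fix the observed history. For the rest of this subsection, $\xi\in\mathbb R^t$ is the observer's unknown, and the $x_r$ are affine functions of it.

Let $f_a=-\log\pi_a$. The *loss* of round $r>K$ is $f_{A_r}(x_{r-1},N_{r-1})\ge0$. The *likelihood* of a set of rounds is the exponential of minus their total loss. Let $F(\xi)$ be the loss of all rounds up to $t$, and let $\gamma$ be the standard Gaussian measure. The posterior and the forecast are

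$$\nu(d\xi)=Z^{-1}e^{-F(\xi)}\gamma(d\xi),\qquad p_{t+1}=\mathbb E_\nu\,\pi(x_t,N_t).$$

By Jensen's inequality, for any event $E$,

$$d_{KL}(u,p_{t+1})\le\sup_{E}d_{KL}(u,\pi(x_t,N_t))-\log\nu(E).$$

It thus suffices to bound $d_{KL}(u,\pi(x_t,N_t))$ with $\nu$-probability $1-o(1)$, which we abbreviate *w.h.p.* Note that $d_{KL}(u,\pi)\le\sum_au_af_a$.

For minor $a$, let $y_a=(x_a-x_1)/\sqrt{1/N_a+1/N_1}$. Since $\pi_a\le\Phi(y_a)$ and $\pi_1\le\Phi(-y_a)$,

$$f_1\ge\Phi(y_a),\qquad f_1\ge(y_a^+)^2/2,\qquad f_a\ge(y_a^-)^2/2.\tag{4}$$

If all counts are at most $CN_1$, then also

$$\max_af_a\le C(1+|y|^2),\qquad f_1\le C(1+|y|^2)\sum_{a\ne1}\Phi(y_a).\tag{5}$$

For the first bound, require the Thompson sample of the chosen arm to lie above $x_1$ and all others below it. The second follows from the first if $\sum_{a\ne1}\Phi(y_a)>1/2$, and otherwise from $\pi_1\ge1-\sum_{a\ne1}\Phi(y_a)$.

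**Lemma 2.** *We have $Z\ge e^{-CnL^2}$. Hence $\nu(E)\le e^{CnL^2}\gamma(E)$ for every $E$, and $\nu(F>v)\le e^{CnL^2-v}$.*

*Proof.* Require the $j$-th reward of each minor arm to be within $1/t$ of $\mu_1-10L(\sqrt j-\sqrt{j-1})$. By (R1), this has $\gamma$-probability at least $e^{-CnL^2}$. It gives $|\sqrt{N_a}(x_a-\mu_1)+10L|\le1$ at all times. Independently, with probability at least $1/2$, we have $\sqrt{N_1}|x_1-\mu_1|\le2L$ at all times.

On these events every round has loss at most $CL^2$, by the argument for (5) with threshold $\mu_1$. Once $N_1\ge n$, a minor arm can win only if some $|G_a|\ge3L$, so a pull of arm $1$ has loss at most $1/t$. At most $2n$ rounds are not of this kind. Hence $F\le CnL^2$. ∎

**Localization.** Suppose that $t\ge4T$. A route satisfies $\varphi_1(\lambda)\asymp1$ and $\varphi_a(\lambda)\asymp\lambda$ for minor $a$. By (R2), for $r\in[t/2,t]$ and minor $a$,

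$$N_{a,r}\asymp n\ge ct^{0.1},\qquad u_r(a)\asymp n/t,\qquad N_{1,r}\asymp t,\qquad u_r(1)\asymp1.$$

Let $b=n^{1/4}$ and $h=\lfloor bt/n\rfloor$. Cut time into blocks at the boundaries $r_i=t-ih$, for $0\le i\le i_{\max}=\lfloor t/(2h)\rfloor$. Each block contains $\asymp b$ pulls of every minor arm and $\asymp bt/n$ pulls of arm $1$. Let $n_{aj}$ be the number of pulls of arm $a$ in block $j$, and let $\Xi_{aj}$ be the sum of $\xi$ over these pulls.

**Lemma 3.** *Let $t\ge4T$, fix $\theta\ge39$, and put $i_0=\lceil L^\theta b\rceil$. W.h.p. there is $i\in[i_0,2i_0]$ such that $|y|^2\le L^{15}$ at time $r_i$ and the following hold on $(r_i,t]$.*

*(i) The total loss and $\sum_{a,j}\Xi_{aj}^2/n_{aj}$ are $\tilde O(\sqrt n)$.*

*(ii) Over any $\ell$ rounds, $y$ and $\sqrt n\,x$ change by $\tilde O(n^{-1/4}\sqrt{1+\ell n/t})$. In particular, $|y|=\tilde O(1)$.*

*Proof.* Call a boundary *bounded* if $\max_a|x_a|\le L^2$ there. Under $\gamma$, some boundary is unbounded with probability at most $Cte^{-cnL^4}$. By Lemma 2, all boundaries are bounded w.h.p. Call a bounded boundary *good* if

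$$\sum_{a\ne1}\Big(y_a^2+\frac tn\Phi(y_a)\Big)\le L^{15},$$

and *bad* otherwise.

*Step 1. Given $\xi$ up to a bad boundary, the next block has $\gamma$-expected likelihood at most $e^{-cL^{15}b}$.*

Except with probability $Cte^{-cn^{0.55}}$, all partial sums of $\xi$ for each arm $a$ within the block are at most $n^{-0.6}N_{a,t}$ in absolute value. In that case $x$ moves by $O(n^{-0.6})$ and $y$ by $O(n^{-0.1})$.

At a bad boundary, some $y_a^2$ or some $(t/n)\Phi(y_a)$ exceeds $L^{15}/(2K)$. In the first case, $y_a$ keeps its sign and half its size. By (4), either all pulls of arm $1$ or all pulls of arm $a$ then lose at least $cL^{15}$. In the second case $y_a\ge-\sqrt{2L}$, so $\Phi(y_a)$ keeps half its size, and each pull of arm $1$ loses at least $cL^{15}n/t$. In both cases the block loses at least $cL^{15}b$. The claim follows because $L^{15}b=o(n^{0.55})$.

*Step 2. Given $\xi$ up to a good boundary $r_i$ with $i\ge i_0$, the rounds $(r_i,t]$ have $\gamma$-expected likelihood at least $e^{-B_i}$, where $B_i=2L^{13}ib$.*

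With probability at least $1/2$, all remaining pulls of arm $1$ have $|\xi|\le L$. Condition on such values. Then $|x_1|\le L^2$ throughout, and $x_1$ moves by at most $CL^2/t$ per round. By (R2), each minor arm is pulled at least once in every $CL^4t/n$ rounds.

For each minor arm $a$, prescribe the values of $y_a$ after its successive pulls. They move from the initial value to $-L$ in steps of size $n^{-1/2}$, the last possibly shorter, and then stay at $-L$. At each pull, require the reward to be within $1/t$ of the reward that attains the prescribed value.

Inductively, $y_a$ drifts by $O(L^6/\sqrt n)$ between pulls. Thus $x_a$ must be moved by $O(L^6/n)$, which takes a reward of size $O(L^6)$. Each requirement has conditional probability at least $e^{-CL^{12}}$, and there are $O(ib)$ of them.

All prescriptions reach $-L$ within $O(L^8t/\sqrt n)$ rounds, which contain $O(L^8\sqrt n)$ minor pulls. Until then, $y_a$ is within $O(L^6/\sqrt n)$ of the segment joining its initial value to $-L$. So $|y|^2\le CL^{15}$ and $\Phi(y_a)\le3L^{15}n/t$. By (5), these rounds lose at most $L^{39}\sqrt n\le ib$ in total. Afterwards, a minor pull loses at most $CL^2$ and a pull of arm $1$ at most $1/t$. This proves the claim.

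*Step 3. A good index exists in $[i_0,2i_0]$.*

Suppose that $r_i$ is good for some $i>2i_0$, while $r_{i-1},\dots,r_{i_0}$ are bad. Condition on $\xi$ up to $r_i$. Apply Step 1 successively in the numerator of Bayes' formula and Step 2 in the denominator. This bounds the $\nu$-probability by

$$\exp(-cL^{15}ib/2+B_i)\le e^{-ib}.$$

The event that $r_{i_0},\dots,r_{i_{\max}}$ are all bad has probability at most $e^{-cL^{15}n}/Z=o(1)$. Summing these bounds proves the claim.

*Step 4. Properties (i) and (ii).*

Fix $i\in[i_0,2i_0]$, so that $B_i=\tilde O(\sqrt n)$. Given a good $r_i$, Step 2 bounds the conditional density of $\nu$ relative to $\gamma$ by $e^{B_i}$ times the remaining likelihood. By Gaussian and chi-square tails, each of the following events on $(r_i,t]$ has conditional probability at most $e^{-B_i}$:

- the loss exceeds $2B_i$;
- $\sum_{a,j}\Xi_{aj}^2/n_{aj}>16B_i$;
- for some $j$, a sum of $j$ consecutive $\xi$'s of one arm exceeds $3\sqrt{jB_i}$ in absolute value.

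A union bound over $i$ gives (i).

For (ii), put $j=1+\ell n/t=\tilde O(\sqrt n)$. A minor arm has $\tilde O(j)$ pulls in $\ell$ rounds. Starting from any time at which $|x|=\tilde O(1)$, its mean moves by $\tilde O((j+\sqrt j\,n^{1/4})/n)$, and the mean of arm $1$ moves by $\tilde O((\ell+\sqrt\ell\,n^{1/4})/t)$. Both quantities are $\tilde O(\sqrt j\,n^{-3/4})$. The counts change by a factor $1+\tilde O(j/n)$. Applying these estimates from $r_i$ shows that $|x|,|y|=\tilde O(1)$ throughout. Applying them again from an arbitrary time gives (ii). ∎

Let $D\ge1$ be a constant such that, for $\theta=39$, all the factors hidden in Lemma 3 are at most $L^D$. We now prove (3) in three cases.

**Case 1: $t\le4T$.** Here $n\le Ct^{0.1}$. By Lemma 2, w.h.p. $F\le t^{0.11}$ and $\sqrt{N_a}|x_a-\mu_a|\le t^{0.06}$ for all arms and times. During the last $\lceil\sqrt T\rceil$ rounds, this gives

$$y_a=\sqrt{N_a}(x_a-\mu_1)+o(1)=O(t^{0.06}).$$

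By (5), $u_af_a=O(t^{-0.9+0.12})$ for minor $a$.

By (R3), one of these rounds is a pull of arm $1$ with loss $O(t^{-0.39})$. By (4), all $y_a\le-c\sqrt L$ just before that round. At most one minor pull follows. If it occurs in round $r$ and is the $(j+1)$-th pull of arm $a$, it changes $y_a$ to

$$\frac{\sqrt j\,y_a+\mu_a-\mu_1+\zeta_r+s\xi_r}{\sqrt{j+1}}+o(1)\le\frac{y_a}{\sqrt2}+C+\xi_r^+ .$$

All rounds after $r$ are pulls of arm $1$, whose likelihood decreases in $\xi_r$. Given the other coordinates, $\xi_r$ is therefore stochastically smaller than a standard normal. Hence $\xi_r\le L^{1/4}$ w.h.p. It follows that all $y_a\to-\infty$ at time $t$, so $f_1=o(1)$ and $\sum_au_af_a=o(1)$.

**Case 2: $t>4T$ and $n\le tL^{-3D-5}$.** Apply Lemma 3 with $\theta=39$. For minor $a$, we get $u_af_a\le C(n/t)L^{2D}=o(1)$ at time $t$.

Over the last $\ell=\lfloor tn^{-1/2}L^{-2D-3}\rfloor$ rounds, $y$ changes by at most $1/L$. If $\Phi(y_a)\ge1/L$ at time $t$, then by (4) the pulls of arm $1$ in these rounds lose at least

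$$c\ell/L\ge cL^{D+1}\sqrt n .$$

This contradicts Lemma 3(i). Hence $\pi_1\ge1-K/L$, and again $\sum_au_af_a=o(1)$.

**Case 3: $t>4T$ and $n>tL^{-3D-5}$.** In this case we need the sharp constant. We show that a posterior sample nearly minimizes a discrete functional, and then compare it with two modified paths.

Apply Lemma 3 with $\theta=39$ to get $|y|\le L^D$ at time $t$. Apply it again with a larger $\theta$, chosen below. Let $J$ be the resulting index, and call $(r_J,t]$ the *window*. We write $\tilde O_0$ for bounds whose power of $L$ does not depend on $\theta$. Up to powers of $L$, all counts are of order $t$, all $u_a$ are of order one, and $h$ and $J$ are of order $t^{1/4}$. Moreover, $Jh\ge cL^\theta\sqrt t$.

*The common level.* Let $S_{a,r}=N_{a,r}(x_{a,r}-m)$. Adding a constant to all coordinates of $\xi$ leaves $F$ unchanged, so $\sum_r\xi_r\sim\mathcal N(0,t)$ under $\nu$. Thus, w.h.p.,

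$$\sum_aS_{a,t}=\sum_r(\zeta_r+s\xi_r)=\tilde O(\sqrt t).$$

Since $x_a-x_1=\tilde O(t^{-1/2})$, we get $x_{a,t}-m=\tilde O(t^{-1/2})$. By Lemma 3(ii), throughout the window,

$$S_r=\tilde O(\sqrt t),\qquad S_{r+\ell}-S_r=\tilde O(\sqrt\ell\,t^{1/4}).\tag{6}$$

*Continuity of the loss.* For $S,z=\tilde O(\sqrt t)$ and $r$ in the window, with division taken coordinatewise,

$$|f_a(S/N_r,N_r)-f_a(z/N_t,N_t)|=\tilde O\big((1+|S-z|)/\sqrt t\big).\tag{7}$$

Indeed, the two values of $\pi_a$ are measures of the same cone under two Gaussian laws. By (5), both are at least $e^{-\tilde O(1)}$. Restricting to a ball of radius $\tilde O(t^{-1/2})$ about zero therefore changes each by a relative error of at most $1/t$. On this ball, the logarithm of the density ratio obeys the bound in (7), since $N_{a,r}/N_{a,t}=1+\tilde O(t^{-1/2})$.

*Near-minimality.* By Prékopa (1973), a convolution of log-concave functions is log-concave. Hence each $\pi_a(\cdot,N)$ is log-concave, and $H(\xi)=|\xi|^2/2+F(\xi)$ is convex. For any fixed subspace $\mathcal V$,

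$$\mathbb E_\nu\Big[H(\xi)-\min_{g\in\mathcal V}H(\xi+g)\Big]\le\dim\mathcal V.\tag{8}$$

This is a standard property of log-concave densities (see Bobkov and Madiman, 2011). To prove it, condition on the coset $\xi+\mathcal V$ and let $\xi^\circ$ minimize $H$ there. Convexity gives $H(\xi)-H(\xi^\circ)\le\langle\nabla H(\xi),\xi-\xi^\circ\rangle$. The right side has mean $\dim\mathcal V$ by integration by parts.

Let $\mathcal V$ consist of the vectors supported on the last $2i_0$ blocks that are constant on the pulls of each arm in each block. Its dimension is $\tilde O(t^{1/4})$. By (8), w.h.p. no shift in $\mathcal V$ decreases $H$ by more than $t^{3/8}$.

*The discrete functional.* Let $z_0,\dots,z_J=S_t$ be the values of $S$ at the boundaries of the window, in forward order. Define

$$\|v\|^2=\sum_a\frac{v_a^2}{s^2u_a},\qquad \beta_a=u_a(\mu_a-m),\qquad V(v)=d_{KL}(u,\pi(v/N_t,N_t)),$$

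$$\mathcal J(z)=\sum_{j=1}^J\left[\frac{\|z_j-z_{j-1}-h\beta\|^2}{2h}+hV(z_j)\right].$$

In this notation, (3) follows once we show $V(z_J)\le\|\beta\|^2/2+o(1)$.

Call a sequence $z'$ *admissible* if $z'_0=z_0$ and

$$z'_j=\tilde O(\sqrt t),\qquad z'_j-z'_{j-1}=\tilde O(t^{3/8}),\qquad \sum_j\|z'_j-z'_{j-1}\|^2/h=\tilde O(\sqrt t).$$

There is a unique $g\in\mathcal V$ supported on the window such that $\xi+g$ has boundary values $z'$. In the window, $u_r-u=\tilde O(t^{-1/2})$. By (R1) and (R2), the block counts and the block sums $\Xi'_{aj}$ of $\xi+g$ satisfy

$$n_{aj}=hu_a+\tilde O(\sqrt h),\qquad s\,\Xi'_{aj}=(z'_j-z'_{j-1}-h\beta)_a+\tilde O(\sqrt h).$$

With $g=0$, these relations, (6) and Lemma 3(i) show that $z$ itself is admissible.

Up to a term independent of $g$, we have $|\xi+g|^2/2=\sum_{a,j}(\Xi'_{aj})^2/(2n_{aj})$. By Cauchy–Schwarz, this differs from the quadratic part of $\mathcal J(z')$ by

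$$\tilde O\big(\sqrt{t/h}+t^{1/4}\sqrt J+J\big)=\tilde O(t^{3/8}).$$

Within block $j$, the shifted path stays within $\tilde O(t^{3/8})$ of $z'_j$. By (7), the loss of the block is

$$hV(z'_j)-h\sum_au_a\log u_a+\tilde O(ht^{-1/8}+\sqrt h).$$

Summing over blocks, $H(\xi+g)$ equals $\mathcal J(z')+\tilde O(t^{3/8})$ plus a term independent of $z'$. Therefore

$$\mathcal J(z)\le\mathcal J(z')+\tilde O(t^{3/8})\quad\text{for admissible }z'.\tag{9}$$

*First comparison: some $V(z_j)$ is small.* There is $z^\circ$ with $V(z^\circ)=0$. To see this, consider

$$x\mapsto\mathbb E\max_a\big(x_a+G_a/\sqrt{N_{a,t}}\big)-\langle u,x\rangle .$$

This function is invariant under adding constants, and it is coercive modulo constants because $u$ is positive. Its gradient $\pi(x,N_t)-u$ vanishes at a minimizer.

Let $P$ be the projection that annihilates $N_t$ and is orthogonal for $\|\cdot\|$. Translation invariance gives $V(Pv)=V(v)$. The vectors $Pz_0$, $Pz_J$ and $Pz^\circ$ are all $\tilde O_0(\sqrt t)$. For the first two, at the corresponding time $r$ the vector $S_r-(x_{1,r}-m)N_t$ has coordinates $N_{a,r}(x_{a,r}-x_{1,r})+\tilde O(1)$, and $|y|=\tilde O_0(1)$. For the third, (4) gives $y_a^2\le2\max_{a'}\log(1/u_{a'})$.

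Define $v_j$ to move linearly from $Pz_0$ to $Pz^\circ$ in $\lceil\sqrt t/h\rceil$ steps, wait there, and move linearly to $Pz_J$ in the last $\lceil\sqrt t/h\rceil$ steps. Put $z'_j=z_j-Pz_j+v_j$. This sequence is admissible and has the same endpoints as $z$, so the terms of $\mathcal J$ that are linear in $\beta$ agree. By orthogonality and (5),

$$\mathcal J(z')-\mathcal J(z)\le\sum_j\left[\frac{\|v_j-v_{j-1}\|^2}{2h}+hV(v_j)\right]-h\sum_jV(z_j)\le\tilde O_0(\sqrt t)-h\sum_jV(z_j).$$

By (9), $\min_jV(z_j)\le\tilde O_0(\sqrt t)/(Jh)$. We choose $\theta$ large enough that this is at most $1/L$, and let $j^*$ attain the minimum.

*Second comparison: the endpoint.* Let $M=\lceil t^{0.45}/h\rceil$. By (6) and (7),

$$V(z_j)=V(z_J)+\tilde O(t^{-0.025})\qquad\text{for }j\ge J-M.$$

If $j^*\ge J-M$, we are done. Otherwise, form $z'$ by repeating $z_{j^*}$ an extra $M$ times and deleting the last $M$ points. This sequence is admissible. Each inserted term of $\mathcal J$ is at most $h(\|\beta\|^2/2+1/L)$, and each deleted term is at least $h(V(z_J)-o(1))$. By (9),

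$$Mh\big(V(z_J)-\|\beta\|^2/2-o(1)\big)\le\tilde O(t^{3/8}).$$

Since $Mh\ge t^{0.45}$, we obtain $V(z_J)\le\|\beta\|^2/2+o(1)$. This proves (3) and Lemma 1. ∎

### A.2 Proof of Theorem 1(a)

Let $\mathbb Q$ be the agent's law, and let $\mathbb P'$ be the law of the agent that always plays $p_t$. The observed history has the same law under $\mathbb P'$ and $\mathbb P$. Up to time $t$, the density of $\mathbb Q$ with respect to $\mathbb P'$ is $e^{W_t}$, where

$$W_t=\sum_{r\le t}\ell_r,\qquad \ell_r=\log\frac{q_r(A_r)}{p_r(A_r)} .$$

Write $D_r=d_{KL}(q_r,p_r)$. Fix $c,\eta\in(0,1)$, and let $\mathcal A$ be the event that, for all large $t$,

$$\min_aN_{a,t}\ge ct,\qquad \kappa(N_t/t)\ge\epsilon+3\eta,\qquad D_t\le\epsilon .$$

By a countable union, it suffices to prove $\mathbb Q(\mathcal A)=0$.

**Observable times of a tie.** Let $B=\lceil4/c\rceil$ and $T=T_k=B^k$. Divide $(T,BT]$ into blocks with lengths between $T^{2/3}$ and $2T^{2/3}$. An arm is *active* in a block if it is pulled more than $T^{1/3}$ times there. Each arm has at most $BT^{2/3}$ pulls in its inactive blocks.

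Let $\tau_k$ be the end of the first block by which every arm has been active, or $BT$ if there is none. On $\mathcal A$, for large $k$, each arm has at least $3T$ pulls in $(T,BT]$, so all arms become active.

Put $\omega=T^{-1/12}$. Let $E_{k,t}$ be the event, observable at time $t$, that:

- $\tau_k=t$ and all arms have been active;
- $\min_aN_{a,T}\ge cT$ and $\kappa(N_t/t)\ge\epsilon+3\eta$;
- each arm's average of $\zeta$ at time $t$ is at most $\omega$ in absolute value.

We claim that, for large $k$,

$$\mathbb P(E_{k,t})\le e^{-(\epsilon+2\eta)t}.\tag{10}$$

Outside an event of $\mathbb P$-probability $e^{-\Omega(T^{7/6})}$, two properties hold.

1. An arm's empirical means at two counts in $[cT,BT]$ that are at most $(B+2)T^{2/3}$ apart differ by at most $\omega$. Each such difference is a centered Gaussian with variance $O(T^{-4/3})$.
2. Fewer than $T^{1/3}$ rounds in $(T,BT]$ have $\max_a|G_a|>\omega\sqrt{cT}$. These events are independent across rounds, and each has probability $e^{-\Omega(T^{5/6})}$.

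Suppose that these properties and $E_{k,t}$ hold. An active arm wins some round of its block in which all perturbations $G_a/\sqrt{N_a}$ are at most $\omega$ in size. Hence its mean is within $4\omega$ of the largest mean throughout the block.

Let $a$ be an arm that first becomes active in the block ending at $t$. Its mean varies by at most $\omega$ on $[T,t]$. Any other arm $a'$ satisfies $x_{a'}\ge x_a-4\omega$ at the end of its last active block up to time $t$, and moves by at most $\omega$ from then until $t$. So at time $t$ all empirical means are within $10\omega$ of each other.

Let $\bar\xi_a$ be the average hidden noise of arm $a$. The tie gives $s\bar\xi_a=x_{1,t}-\mu_a+O(\omega)$. Therefore

$$\sum_aN_{a,t}\,\bar\xi_a^2\ge2t\,(\epsilon+3\eta-o(1)).$$

For each fixed count vector, the left side is chi-square with $K$ degrees of freedom. A union bound over at most $t^K$ count vectors proves (10).

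By a change of measure, $\mathbb Q(E_{k,t},\,W_t\le(\epsilon+\eta)t)\le e^{-\eta t}$, which is summable. By (R1), the event $E_{k,\tau_k}$ holds for all large $k$, almost surely on $\mathcal A$. Thus $W_{\tau_k}>(\epsilon+\eta)\tau_k$ for all large $k$, almost surely on $\mathcal A$.

**The budget cannot sustain this excess.** The increments $\ell_r$ can have heavy upper tails, so we cannot apply a law of large numbers. Instead, consider the martingale

$$M_k=\sum_{r\le\tau_k}\mathbb 1\{D_r\le\epsilon\}(\ell_r-D_r).$$

It is integrable because $\mathbb E[e^{-\ell_r}\mid\text{past}]\le1$. On $\mathcal A$, eventually $M_k\ge\eta T_k/2$.

Fix $k_1$, and let $\mathcal C_k$ be the event that $M_j\ge\eta T_j/2$ for $k_1\le j\le k$. Let $\mathbb E_k$ denote conditioning on the history at $\tau_k$, and put $g_k=\mathbb E_k\mathbb 1_{\mathcal C_k\setminus\mathcal C_{k+1}}$. Then $\mathbb E\sum_kg_k\le1$.

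We have $M_{k+1}\ge M_k-Y-\epsilon T_{k+2}$, where

$$Y=-\sum_{\tau_k<r\le\tau_{k+1}}\mathbb 1\{D_r\le\epsilon\}\ell_r,\qquad \mathbb E_kY^+\le\mathbb E_ke^Y\le1.$$

On $\mathcal C_k$ it follows that, for a deterministic $C$,

$$\mathbb E_k[M_{k+1}\mathbb 1_{\mathcal C_{k+1}}]\le M_k+1+\epsilon T_{k+2}\,g_k\le M_k(1+C/T_k+Cg_k).$$

So $M_k\mathbb 1_{\mathcal C_k}/\prod_{k_1\le j<k}(1+C/T_j+Cg_j)$ is a nonnegative supermartingale. The product converges almost surely, and hence $M_k\mathbb 1_{\mathcal C_k}$ is almost surely bounded. Since $M_k\to\infty$ on $\bigcap_k\mathcal C_k$, this intersection is null. As $k_1$ was arbitrary, $\mathbb Q(\mathcal A)=0$. ∎

### A.3 Proofs of Theorem 1(b) and Theorem 2

**Lemma 4.** *Let $\alpha$ be as in Lemma 1. Almost surely, Algorithm 1 starts a ramp that it never abandons. Its target $w$ satisfies $N_t/t\to w$ and $\Gamma(w)\ge(1-\eta/2)\max_{\mathcal G}\Gamma$.*

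*Proof.* We first show that every wait ends. Under $\mathbb P$, the empirical means are almost surely bounded. An arm pulled finitely often would therefore keep a selection probability bounded away from zero, contradicting the conditional Borel–Cantelli lemma. Thus all counts diverge, $x_t\to\mu$, and $N_{1,t}/t\to1$.

For large $t$, a minor arm with at least $\log^2t$ pulls has selection probability at most $e^{-c\log^2t}$, which is summable. So $t-N_{1,t}=O(\log^2t)$. By the pigeonhole principle, there are infinitely many $k$-calm times for each $k$.

The same holds under $\mathbb P'$. It also holds for any agent that plays $p_t$ after a fixed time $t_0$, since its law has density $e^{W_{t_0}}$ with respect to $\mathbb P'$. Hence an infinite wait has probability zero.

Suppose that infinitely many ramps are abandoned. By calmness, all counts diverge, so $\hat\Gamma_t\to\Gamma>0$ on $\mathcal G$. The second test in step 3 then stops only finitely many ramps. By Lemma 1, so does the first, which is a contradiction.

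In the final ramp, $u_t=w$ eventually. So $N_t/t\to w$ by the strong law. Passing to the limit in the second test gives the bound on $\Gamma(w)$. ∎

**Proof of Theorem 1(b).** Run Algorithm 1 with $\mathcal G=\{w\}$. For $w\in\mathcal W$, use the straight route and $\varrho=\epsilon-\kappa(w)$. By Lemma 4, the budget holds from the time the final ramp reaches $w$.

For $w\in\mathcal W_1$, Appendix B gives a route inside $\mathcal W_1$. Choose $\varrho$ so that $\kappa+\varrho\le\epsilon$ along it. Then the budget holds in every round. ∎

**Proof of Theorem 2.**

(a) If $\mathcal E>\Gamma^*$, then by (1) the vector $N_t/t$ eventually lies in $\{\Gamma\ge\Gamma^*+c\}$ for some $c>0$. This compact set consists of positive vectors with $\kappa>\epsilon$. By Theorem 1(a), this has probability zero.

(b), (c) Let $\mathcal U$ be $\mathcal W$ for (b) and $\mathcal W_1$ for (c). Appendix B gives a finite set $\mathcal G\subset\mathcal U$ of positive vectors, independent of the private means, with

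$$\max_{\mathcal G}\Gamma\ge(1-\eta/2)\sup_{\mathcal U}\Gamma .$$

It also shows that $\sup_{\mathcal W}\Gamma=\Gamma^*$. Choose routes as in the proof of Theorem 1(b), and take the smallest of the margins. Lemma 4 and (1) give the almost sure claims.

For the remaining claim in (b), draw an independent geometric time $t_0$ and play $p_t$ until then. Afterwards, play what the eventually plausible agent prescribes for the current history whenever this is within budget, and play $p_t$ otherwise. This new agent is $\epsilon$-plausible.

For some fixed value of $t_0$, the eventually plausible agent has positive probability of achieving its exponent with no violation after $t_0$. Its law up to $t_0$ is absolutely continuous with respect to $\mathbb P'$. The same event therefore has positive probability for the new agent.

(d) This is proved in Appendix B. ∎

## B Properties of Problem (2)

**Closure and connectedness.** Given $w$, choose $a$ to minimize $|\mu_a-\langle w,\mu\rangle|$. For $\lambda\in[0,1]$,

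$$\mathrm{Var}_{(1-\lambda)w+\lambda e_a}(\mu)=(1-\lambda)\mathrm{Var}_w(\mu)+\lambda(1-\lambda)(\mu_a-\langle w,\mu\rangle)^2\le(1-\lambda^2)\mathrm{Var}_w(\mu).$$

Hence the closure of $\mathcal W$ is $\{\kappa\le\epsilon\}$, which gives $\sup_{\mathcal W}\Gamma=\Gamma^*$. The same inequality joins every point of $\mathcal W$ to a vertex within $\mathcal W$.

On the edge from $e_a$ to $e_{a'}$, the maximum of $\kappa$ is $(\mu_a-\mu_{a'})^2/8s^2$. So $\mathcal W_1=\mathcal W$ if all consecutive gaps are less than $s\sqrt{8\epsilon}$. A variance is at most a quarter of the squared range, so $\mathcal W=\mathcal S_K$ if the range of $\mu$ is less than $s\sqrt{8\epsilon}$. For $K=2$, both $\kappa$ and $\Gamma$ are multiples of $w_1w_2$, so $\Gamma_1=\Gamma^*$. This proves Theorem 2(d).

**Routes.** The set $\mathcal W_1$ is connected and relatively open in the simplex, so any positive $w\in\mathcal W_1$ is joined to $e_1$ by a polygonal path in $\mathcal W_1$. A small perturbation makes its intermediate vertices positive, which gives a route.

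**Finite target sets.** Let $\mathcal U$ be $\mathcal W$ or $\mathcal W_1$. For each $w$ in the closure of $\mathcal U$, any sufficiently close positive $w'\in\mathcal U$ satisfies $w'_a>(1-\eta/2)w_a$ for all $a$. These inequalities persist on a neighborhood of $w$. By compactness, finitely many such vectors $w'$ serve the whole closure.

The function $\Gamma$ is nondecreasing in each coordinate and homogeneous of degree one. Thus $\Gamma(w')\ge(1-\eta/2)\Gamma(w)$ for every choice of private means, and these vectors form the required set $\mathcal G$.
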